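\documentclass[12pt]{amsart}
\usepackage[margin=30mm]{geometry}
\usepackage{amssymb,amsmath,hyperref}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\S}{\mathbb{S}}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Om}{\Omega}
\newcommand{\om}{\omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title[Fractal optimal convex shapes]{Fractal optimal shapes in the approximation of a ball by convex subsets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the problem of finding a convex subset of the unit ball of $\R^n$, of prescribed volume, whose support function is closest in $L^1$ to that of the ball. This amounts to maximizing the mean width. We treat at the same time the maximization of the surface area, which is the reverse isoperimetric problem in a ball, and of the intermediate quermassintegrals.

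For $n=2$ the solutions are known to be polygons. We prove that for every $n\ge3$, and every volume sufficiently close to that of the ball, all solutions are fractal: they touch the sphere along a set of Hausdorff dimension strictly between $n-2$ and $n-1$. They have infinitely many almost round facets, which fill most of their boundary. These properties persist under small $C^2$ perturbations of the container.
\end{abstract}

\maketitle

\section{Introduction and main results}

Shape optimization among convex sets arises in sensor design, in the study of systems of geometric inequalities and in reverse forms of the isoperimetric problem. When the cost favors irregular sets, the convexity constraint is saturated, and one would like to know what kind of boundary this produces. In the plane the usual answer is a polygon. We show that in higher dimensions it can be a fractal, even for the most classical functionals and a spherical container.

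Our starting point is the problem introduced by Fattah, Ftouhi and Zuazua \cite{FFZ}. Given a convex body $\Om\subset\R^n$ and $c\in(0,|\Om|)$, it reads
$$(\mathcal P_p):\qquad \min\big\{\|h_\Om-h_\om\|_{L^p(\S^{n-1})}\ \big|\ \om\subset\Om\text{ is convex and }|\om|=c\big\},$$
where $h$ denotes the support function. They prove that the free boundary of a planar solution is polygonal, observe that the planar problem $(\mathcal P_1)$ is a reverse isoperimetric problem, and ask for an analysis in higher dimensions. The closest results known to us are the following.

\begin{itemize}
\item In the plane, general criteria for optimal shapes to be polygonal are due to Lamboley and Novruzi \cite{LN} and to Lamboley, Novruzi and Pierre \cite{LNP}.
\item For a disk, after related work of Favard \cite{Fa} and of Bianchini and Henrot \cite{BiH}, Bogosel \cite{Bo} solved $(\mathcal P_1)$. For every $c$ the solution is an inscribed polygon with all sides but one equal. The conjecture of \cite{FFZ} for triangles was recently proved in \cite{AFF}.
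\item For $n\ge3$, the available results on problems of this type exclude smooth pieces of free boundary with positive Gauss curvature, or bound the dimension of spaces of admissible deformations \cite{BFL,LNP2}. They do not decide whether the solutions in a ball are polytopes.
\end{itemize}

The planar perimeter has $n-1$ counterparts in $\R^n$, the quermassintegrals $W_1,\dots,W_{n-1}$. We therefore consider, for $1\le m\le n-1$,
$$(\mathcal Q_m):\qquad \max\{W_m(\om)\ |\ \om\subset\Om\text{ is convex and }|\om|=c\}.$$
Solutions exist by the Blaschke selection theorem. Since $nW_{n-1}(\om)=\int_{\S^{n-1}}h_\om$, Problem $(\mathcal Q_{n-1})$ is exactly $(\mathcal P_1)$. Since $nW_1$ is the surface area, $(\mathcal Q_1)$ is the reverse isoperimetric problem with an inclusion constraint.

Let $B$ be the closed unit ball. Our main result is the following.

\begin{theorem}\label{th:dim}
Let $n\ge3$. There exist $\gamma>0$ and $c_0<|B|$, depending only on $n$, such that for $\Om=B$, $1\le m\le n-1$ and $c\in(c_0,|B|)$, every solution $\om$ of $(\mathcal Q_m)$ satisfies
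$$n-2+\gamma\ \le\ \dim_H(\om\cap\partial\Om)\ <\ n-1.$$
\end{theorem}

In particular, $\om$ is neither a polytope nor a semialgebraic set. The second result describes the rest of the boundary. A \emph{facet} is a face of dimension $n-1$. We call it \emph{$\eta$-round} if it lies between two concentric $(n-1)$-dimensional balls whose radii have ratio $1+\eta$.

\begin{theorem}\label{th:facets}
Let $n\ge3$ and $\eta\in(0,1)$. There exists $c_\eta<|B|$ such that for $\Om=B$, $1\le m\le n-1$ and $c\in(c_\eta,|B|)$, every solution $\om$ of $(\mathcal Q_m)$ has infinitely many $\eta$-round facets. Their total area is at least $(1-\eta)\H^{n-1}(\partial\om)$.
\end{theorem}

Exact symmetry of the container is not needed.

\begin{theorem}\label{th:stable}
Fix $c$ as in Theorem \ref{th:dim} (respectively, Theorem \ref{th:facets}). The conclusion of that theorem holds for every convex body $\Om$ whose boundary is sufficiently close to $\S^{n-1}$ in the $C^2$ sense.
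\end{theorem}

Some comments on the mechanism, and on the origin of the tools, are in order.
\begin{itemize}
\item The cheapest way to remove volume from the ball is to cut off small disjoint caps. This is expressed by an inequality of Bokowski and Heil \cite{BH}, to which we add a remainder term. Disjoint arcs can fill a circle, but disjoint small caps leave gaps on a sphere, and it pays to cut again in each gap. The comparison of two functionals under the removal of a small cap was used by Reisner, Sch\"utt and Werner \cite{RSW} for the Mahler volume.
\item Optimal sets thus resemble the convex hull of an Apollonian gasket, a body that appears as an example in \cite{RSY}. Lower bounds for the dimension of the residual set of a disk packing go back to Larman \cite{La}; see also \cite{MN}. They cannot be applied here, since the caps missing from an optimal set may overlap.
\item The main difficulty is to show that these overlaps stay small through infinitely many scales. We measure them by the mean curvature of the free boundary, and prove that its smallness improves on suitable smaller balls (Proposition \ref{pr:decay}).
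\end{itemize}

\textbf{Outline of the paper:} Section \ref{s:not} contains the notations and the properties of Hessian measures that we need. The three theorems are proved together in Section \ref{s:proofs}. Section \ref{s:rem} discusses the cases $n=2$ and $p>1$, and Section \ref{s:concl} lists open questions.

\section{Notations and useful results}\label{s:not}

\subsection{Notations}
We refer to \cite{Sch} for standard facts on convex bodies.
\begin{itemize}
\item We set $d:=n-1\ge2$ and fix $m\in\{1,\dots,d\}$. The letter $C$ denotes positive constants depending only on $n$.
\item $D(x,r)$ is an open ball of $\R^d$, $D_r:=D(0,r)$, and $q_0(x):=|x|^2/2$.
\item $\sigma_j(A)$ is the $j$-th elementary symmetric function of the eigenvalues of a $d\times d$ matrix $A$, normalized by $\sigma_j(I)=1$.
\item $S_j(K,\cdot)$ and $C_j(K,\cdot)$ are the area and curvature measures of a convex body $K$. They are weakly continuous in $K$ and have total mass $nW_{n-j}(K)$. Moreover, $\int h_K\,dS_j=nW_{n-j-1}(K)$.
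\item We normalize the functional as $F:=\frac{(m+1)n}{n-m}W_m$. The derivatives at $s=0$ of the volume and of $F$ along $(1-s)K+sM$ are
\begin{align*}
V'(K;M)&=\int(h_M-h_K)\,dS_d(K,\cdot),\\
F'(K;M)&=(m+1)\int(h_M-h_K)\,dS_{d-m}(K,\cdot).
\end{align*}
Both are continuous in $(K,M)$.
\end{itemize}

\subsection{Properties of Hessian measures}
For a convex function $u$ on an open ball $G\subset\R^d$, let $\mu[u]$ be its $m$-th Hessian measure \cite{TW}, equal to $\sigma_m(D^2u)\,dx$ when $u$ is smooth. It is locally determined, homogeneous of degree $m$, unchanged by adding affine functions, and weakly continuous under locally uniform convergence. The formulas below therefore follow from the smooth case by mollification.

\begin{itemize}
\item The measure $\mu[u]$ is the average, over $m$-dimensional subspaces $P$, of $\int_{P^\perp}\mathrm{MA}(u|_{z+P})\,dz$. Here $\mathrm{MA}$ is the Monge--Amp\`ere measure, that is, the volume of the image under the subdifferential. Consequently,
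\begin{equation}\label{eq:contact}
u\ge w\quad\Longrightarrow\quad \mu[u]\ge\mu[w]\ \text{ on the set }\{u=w\}.
\end{equation}

\item If $D^2q\ge(1-\eps)I$ and $t\in[0,1]$, expanding $\sigma_m$ gives
\begin{equation}\label{eq:expand}
\mu[(1-t)q+tu]\ge(1-\eps)^m\Big((1-t)^m\,dx+\frac md\,t(1-t)^{m-1}\Delta u\Big).
\end{equation}

\item For convex functions $w\le u$ with $\{w<u\}\Subset G$, we set
$$\E(w,u):=(m+1)\int_0^1\!\!\int(u-w)\,d\mu[(1-t)w+tu]\,dt.$$
Integration by parts gives $\E(w,u)=\int(u\,d\mu[u]-w\,d\mu[w])$. Hence $\E(w,u)=\E(w,v)+\E(v,u)$ when $w\le v\le u$. For affine $\ell$, the definition gives
\begin{equation}\label{eq:cap}
\E(u,\max(u,\ell))=\int(\ell-u)_+\,d\mu[u].
\end{equation}

\item Suppose that two convex bodies $K_u\subset K_w$ differ only by the region between the graphs of $w$ and $u$, which lie in their lower boundaries and have slopes at most $\tau$. Then
\begin{equation}\label{eq:geom}
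(1-C\tau^2)\,\E(w,u)\le F(K_w)-F(K_u)\le\E(w,u).
\end{equation}
Indeed, the first variation of $F$ is $m+1$ times the integral of the normal velocity against the normalized $m$-th mean curvature \cite{Re}. The principal curvatures of a convex graph lie between $(1+\tau^2)^{-3/2}$ and $1$ times the eigenvalues of the Hessian. This proves \eqref{eq:geom} for smooth graphs. One passes to the limit using the locality and weak continuity of $C_{n-m}$. For the same reason, $C_{n-2}(K_u,\cdot)\ge\Delta u/C$ on the graph when $\tau\le1$.
\end{itemize}

\subsection{Packing functions}
Let $G$ be an open ball or $\R^d$. A convex function $u\ge q_0$ on $G$ is a \emph{packing function} if $\Delta u=0$ on $\{u>q_0\}$.

On each component of $\{u>q_0\}$, such a function equals an affine function $\ell_i\le u$. The component is then $A_i\cap G$, where
$$A_i=\{\ell_i>q_0\}=D(a_i,R_i),\qquad \ell_i-q_0=\tfrac12\big(R_i^2-|x-a_i|^2\big).$$
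We call the $A_i$ the \emph{balls of $u$}. They are disjoint inside $G$. In particular, a compact subset of $G$ meets only finitely many of those whose radius exceeds a given positive number. We have $\nabla u=a_i$ on $A_i\cap G$, and $\nabla u(x)=x$ at the other points of differentiability.

\begin{lemma}\label{le:packing}
If $A_i\Subset G$, then $\{u=\ell_i\}=\overline{A_i}$, and the restriction of $\mu[u]$ to $\overline{A_i}$ is the uniform measure on $\partial A_i$ of total mass $|A_i|$.
\end{lemma}
\begin{proof}
The first assertion follows from $u\ge q_0$. Let $y\in\partial A_i$, and recall that $\partial u(y)$ is the convex hull of the limits of nearby gradients. If $y$ lies in no other $\overline{A_j}$, then $\partial u(y)=[a_i,y]$, which is also the subdifferential of $v:=\max(q_0,\ell_i)$.

The remaining points $y$ are points of tangency. They are countably many, and there $\partial u(y)=[a_i,a_j]$. They do not contribute to the slicing formula: a segment has no $m$-volume if $m\ge2$, and almost every line avoids them if $m=1$.

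Thus $\mu[u]=\mu[v]$ on $\overline{A_i}$. The measure $\mu[v]$ vanishes on $A_i$ and is invariant under rotations about $a_i$. On each slice, the subdifferential of $v$ maps the section of $\overline{A_i}$ onto a translate of itself, which gives the total mass.
\end{proof}

\section{Proofs of Theorems \ref{th:dim}, \ref{th:facets} and \ref{th:stable}}\label{s:proofs}

\subsection{The marginal cost of volume}
We first show that the Lagrange multiplier of the volume constraint is slightly larger than $1$. Without the integral term, inequality \eqref{eq:BH} below is due to Bokowski and Heil \cite{BH}.

\begin{lemma}\label{le:BH}
Let $K\subset B$ be a convex body. Then
\begin{equation}\label{eq:BH}
|B|-|K|+\frac1{n+1}\int(1-|x|^2)\,dC_{n-2}(K,x)\le F(B)-F(K).
\end{equation}
If $K\ne B$ and $0\in\operatorname{int}K$, there is a convex body $M\subset B$ with $F'(K;M)>V'(K;M)>0$.
\end{lemma}
\begin{proof}
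Assume first that $K\subset\operatorname{int}B$ is smooth with positive curvature. Let $h=h_K$ and $A=\nabla^2h+hI$. For $0\le j<d$, the Newton tensor $T_j=\frac1{j+1}\partial\sigma_{j+1}/\partial A$ is divergence free on the sphere and satisfies
$$T_j:A=\sigma_{j+1}(A),\qquad\operatorname{tr}T_j=\sigma_j(A),\qquad 0\le T_j\le\frac{\sigma_j(A)}{d-j}\,I.$$
The boundary point $x$ with a given normal satisfies $|x|^2=h^2+|\nabla h|^2$. For a decreasing function $\phi$, integration by parts thus gives
\begin{equation}\label{eq:newton}
\int\phi(h)\,dS_{j+1}\le\int\Big(h\phi(h)-\phi'(h)\frac{|x|^2-h^2}{d-j}\Big)dS_j.
\end{equation}

Take $\phi=1-h$ and use $|x|^2-h^2\le2(1-h)-(1-|x|^2)$. We find that
$$b_j:=\frac{(n-j)(n-j+1)}{n+1}\int(1-h)\,dS_j$$
is nonincreasing in $j$, and that $b_{d-1}-b_d\ge\frac2{n+1}\int(1-|x|^2)\,dC_{n-2}$. Let $\bar b_k$ be the mean of $b_0,\dots,b_k$ with weights proportional to $1/((n-j)(n-j+1))$. Since $\int(1-h)\,dS_j=n(W_{n-j}-W_{n-j-1})$, the sums telescope and
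$$\bar b_{d-m}=F(B)-F(K),\qquad\bar b_d=|B|-|K|.$$
The weight of $b_d$ in $\bar b_d$ is $\frac{n+1}{2n}\ge\frac12$. Hence $\bar b_d+\frac12(b_{d-1}-b_d)\le\bar b_{d-1}\le\bar b_{d-m}$. This is \eqref{eq:BH}, and the general case follows by approximation.

For the second assertion, take $\phi=\sqrt{1-h^2}$ in \eqref{eq:newton}. After approximation we obtain $\int\phi\,dS_{j+1}\le\frac{d-j+1}{d-j}\int h\phi\,dS_j$. Since $\partial K\cap\operatorname{int}B$ has positive area, iterating gives
\begin{equation}\label{eq:strict}
0<\int\phi\,dS_d\le(m+1)\int h\phi\,dS_{d-m}<(m+1)\int\phi\,dS_{d-m}.
\end{equation}
Now $\arccos h(\theta)$ is the spherical distance from $(\theta,0)$ to $X:=\{(x,z)\in\S^n\ |\ x\in K\}$. Let $M_s$ be the convex hull of the projection to $\R^n$ of the closed $s$-neighborhood of $X$ in $\S^n$. Then $M_s\subset B$ and $h_{M_s}=\cos((\arccos h-s)_+)$, so $(h_{M_s}-h)/s\to\phi$ boundedly as $s\to0$. By \eqref{eq:strict}, we can take $M=M_s$ with $s$ small.
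\end{proof}

\begin{lemma}\label{le:inward}
Let $\eps>0$ and $\Om=B$. If $c<|B|$ is close enough to $|B|$, every solution $K$ admits a convex body $M\subset K$ with
$$0\le-F'(K;M)<-(1+\eps)V'(K;M).$$
\end{lemma}
\begin{proof}
Let $K_k$ be solutions with $0<v_k:=|B|-|K_k|\to0$. It is enough to find $M$ along a subsequence. By \eqref{eq:cap} and \eqref{eq:geom}, removing a single cap of volume $v_k$ from $B$ lowers $F$ by at most $(1+o(1))v_k$. Optimality and \eqref{eq:BH} then give
\begin{equation}\label{eq:small}
\int(1-|x|^2)\,dC_{n-2}(K_k,x)=o(v_k).
\end{equation}

\textbf{\textit{Choice of a point and a scale.}} Write the radial function of $K_k$ as $1-r(y)^2$ with $r\ge0$. Then $r\to0$ uniformly and $v_k\le\int_{\S^d}r^2$. Let $U(y,t)$ denote spherical balls and fix $N\ge1$. Call $y$ \emph{dominant} if $r(y)>0$ and $r\le2r(y)$ on $U(y,Nr(y))$.

From a point with $r>0$ that is not dominant, we can move by less than $Nr$ to a point where $r$ has more than doubled. Hence every $y$ with $r(y)>0$ lies in $U(y',Nr(y'))$ for a dominant $y'$ with $r(y')\ge r(y)$. Vitali's covering lemma gives disjoint balls $U(y_j,Nr_j)$, with $y_j$ dominant and $r_j=r(y_j)$, such that every such $y$ lies in some $U(y_j,5Nr_j)$ with $r(y)\le2r_j$. Therefore $v_k\le CN^d\sum_jr_j^{d+2}$.

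It follows that, for some $j$, the part of the integral \eqref{eq:small} lying radially below $U(y_j,Nr_j)$ is $o(r_j^{d+2})$. This remains true if $N=N_k\to\infty$ slowly enough. We rotate $y_j$ to the south pole and write $r$ for $r_j$.

Let $u_k$ and $q_k$ describe the lower boundaries of $K_k$ and $B$ in the coordinates $(x,z)\mapsto(rx,-1+r^2z)$. Then $q_k\to q_0$ and $u_k(0)=1$. On each compact set, $u_k-q_k$ is bounded and $\int(u_k-q_k)\,d\Delta u_k\to0$. So a subsequence converges to a packing function $u$ on $\R^d$ with $u(0)=1$.

\textbf{\textit{The variation.}} Let $A$ be the ball of $u$ containing $0$, and $\ell$ its affine function. For $s>0$, let $M_k$ be the part of $K_k$ above the graph of $\ell+s$. By \eqref{eq:cap} and \eqref{eq:geom},
$$\limsup_k r^{-d-2}\big(F(K_k)-F(M_k)\big)\le s\,\mu[u](\{u<\ell+s\}).$$
The same bound holds for $-F'(K_k;M_k)$, because $F^{1/(n-m)}$ is concave along Minkowski segments and $F(M_k)/F(K_k)\to1$.

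On the other hand, $-r^{-d-2}V'(K_k;M_k)$ is at least the integral over $x\in A$ of the vertical distance from the tangent plane at $x$ to $M_k$, in the rescaled coordinates. This distance tends to $s$, so
$$\liminf_k\big(-r^{-d-2}V'(K_k;M_k)\big)\ge s|A|.$$
By Lemma \ref{le:packing}, $\mu[u](\{u<\ell+s\})<(1+\eps)|A|$ for small $s$, which concludes the proof.
\end{proof}

From now on, $\Om$ is either $B$ or a container close to $B$ in the $C^2$ sense, the closeness being chosen after $c$. In this way Theorem \ref{th:stable} is proved along with the other two.

\begin{proposition}\label{pr:mult}
Let $\eps>0$. For every $c<|B|$ close enough to $|B|$ there is $\kappa>0$ such that, for $\Om$ close enough to $B$, every solution $\om$ has the following properties.
\begin{enumerate}
\item $F(L)-F(\om)\le(1+\eps)(|L|-|\om|)$ for all convex bodies $L$ with $\om\subset L\subset\Om$ that are sufficiently close to $\om$.
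\item $F(\om)-F(L)\ge(1+\kappa)(|\om|-|L|)$ for all convex bodies $L\subset\om$ with $|L|\ge\frac34|B|$.
\end{enumerate}
\end{proposition}
\begin{proof}
The strict inequalities in Lemmas \ref{le:BH} and \ref{le:inward} persist if $M$ is slightly shrunk into $\operatorname{int}B$ and $K$ is slightly perturbed. Also, limits of solutions as $\Om\to B$ are solutions for $B$. Indeed, a competitor $L\subset B$ is approximated by the Minkowski combination of $L\cap\Om$ and $\Om$ that has volume $c$.

By compactness, $\om$ therefore admits $M\subset\Om$ with $V'(\om;M)<0$ and $-F'(\om;M)<-(1+\eps)V'(\om;M)$. As $L\to\om$ with $L\supset\om$, the body $(1-s)L+sM$ has volume $c$ for some
$$s=(1+o(1))\frac{|L|-c}{-V'(\om;M)}.$$
Optimality gives $F(L)+s(F'(\om;M)+o(1))\le F(\om)$, which proves (1).

Again by compactness, there is $\kappa>0$ such that every convex body $K\subset\Om$ with $\frac34|B|\le|K|\le c$ admits $M\subset\Om$ with $F'(K;M)>(1+\kappa)V'(K;M)>0$. A maximizer of $F-(1+\kappa)|\cdot|$ in this class must then have volume $c$. So $\om$ is such a maximizer, which proves (2).
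\end{proof}

\subsection{The local problem}

\begin{definition}
Let $G\subset\R^d$ be an open ball and $0<\eps\le\frac14$. We call $(u,q)$ an \emph{$\eps$-pair} on $G$ if $q\in C^2(\R^d)$, $\|D^2q-I\|\le\eps$, the function $u\ge q$ is convex on $G$, and:
\begin{enumerate}
\item[(R)] $\E(w,u)\le(1+\eps)\int(u-w)\,dx$ for all convex $w$ with $q\le w\le u$, $\{w<u\}\Subset G$ and $\sup(u-w)$ below some positive threshold;
\item[(C)] $\int(\ell-u)_+\,d\mu[u]\ge\int(\ell-u)_+\,dx$ for all affine $\ell$ with $\{u<\ell\}\Subset G$.
\end{enumerate}
The \emph{defect} $\nu$ of the pair is the restriction of the measure $\Delta u$ to $\{u>q\}$.
\end{definition}

Condition (R) concerns restoring volume and (C) concerns cutting. Both are preserved by restriction to a smaller ball, and by the \emph{rescaling} at $(x_0,r)$, which replaces each of $f=u,q$ by
$$r^{-2}\big(f(x_0+rx)-q(x_0)-r\nabla q(x_0)\cdot x\big).$$
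The rescaled defect of $D_1$ is $r^{-d}\nu(D(x_0,r))$. In sequences of $\eps_k$-pairs with $\eps_k\to0$, we always subtract an affine function so that $q_k(0)=0$ and $\nabla q_k(0)=0$. Then $q_k\to q_0$. If also $u_k\to u$ and $\nu_k\to0$, then $u$ is a packing function.

\begin{corollary}\label{co:chart}
Given $\eps\in(0,\frac14]$, there is $r_0\in(0,\eps)$ such that the following holds for $c$ close to $|B|$ and $\Om$ close to $B$. In any orthonormal coordinates, the lower boundaries of a solution $\om$ and of $\Om$ form an $\eps$-pair $(u,q)$ on $D_{2r_0}$, with $u-q\le\eps r_0^2$ and $|\nabla u|\le3r_0$. Moreover, {\rm(C)} holds with a factor $1+\kappa$ on its right-hand side.
\end{corollary}
\begin{proof}
Take $r_0$ small, and extend $q$ to $\R^d$ by cutting off its difference with $q_0-1$ between $D_{2r_0}$ and $D_{4r_0}$. The bounds on $u$ hold because $\om$ is close to $B$ in the Hausdorff distance. A convex function equal to $u$ near $\partial D_{2r_0}$ also has slope at most $3r_0$. Conditions (R) and (C) now follow from \eqref{eq:cap}, \eqref{eq:geom} and Proposition \ref{pr:mult}, applied with $\eps/2$.
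\end{proof}

We use (R) only through the next inequality.

\begin{lemma}\label{le:wall}
Let $(u,q)$ be an $\eps$-pair on $D_1$, and let $w$ be convex with $q\le w\le u$ and $\{w<u\}\Subset D_1$. Then
$$\nu(\{w=q\})\le C\eps+C\,|\{q<w<u\}|.$$
\end{lemma}
\begin{proof}
Set $w_s:=\max(w,u-s)$ and $\lambda:=(m+1)\int_0^1\mu[(1-t)w+tu]\,dt$. On the open set $\{w_s>w\}$ we have $w_s=u-s$. Hence
$$\E(w_s,u)=\E(w,u)-\E(w,w_s)=\int\min(s,u-w)\,d\lambda.$$
We apply (R) to $w_s$, divide by $s$ and let $s\to0$. This gives
$$\lambda(\{w<u\})\le(1+\eps)|\{w<u\}|.$$
On $Z:=\{q=w<u\}$, formulas \eqref{eq:contact} and \eqref{eq:expand} give $\lambda(Z)\ge(1-\eps)^m\big(|Z|+\nu(Z)/d\big)$. The result follows by combining the two inequalities.
\end{proof}

\subsection{Decay of the defect}
We fix $\Lambda:=3000$. To apply Lemma \ref{le:wall}, we build $w$ by keeping some supporting planes of $u$ and discarding the others. The selection must rarely separate two planes that cut overlapping caps.

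\begin{proposition}\label{pr:decay}
There is $\rho_0\in(0,\frac14)$, depending only on $n$, with the following property. Let $(u_k,q_k)$ be $\eps_k$-pairs on $D_1$ with $\eps_k\to0$ and $|\nabla u_k|\le\Lambda$. Assume that $u_k$ converges to a packing function $u$ with $u(0)=0$, and that either $\nu_k(D_1)\to0$ or $u=q_0$. If $X\subset D_{1/2}$ is compact and $|\nabla u|\le\rho_0$ a.e.\ in a neighborhood of $X$, then
$$\nu_k(X)\le C\eps_k+o(1)\,\nu_k(D_1).$$
\end{proposition}
\begin{proof}
\textbf{\textit{Holes and their labels.}} A \emph{hole} is a nonempty set $H_\ell=D_1\cap\{\ell>q_k\}$, where $\ell$ is affine and $\ell\le u_k$ on $D_1$. It is convex and contained in $\{u_k>q_k\}$. The set $\{\ell>q_k\}$ lies between two concentric balls whose radii have ratio $2$. Hence a hole $H$ that meets $D_{1/2}$ satisfies $|H|\ge(\diam H)^d/C$.

The \emph{label} $g_k(H)$ of a hole is the mean over $H$ of
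$$g_k(x):=|\nabla u_k(x)|^2-x\cdot\nabla u_k(x)+u_k(x).$$
This function is the composition of $\nabla u_k$ with $\xi\mapsto|\xi|^2-\sup_{z\in D_1}(z\cdot\xi-u_k(z))$, which is $(2\Lambda+1)$-Lipschitz for $|\xi|\le\Lambda$. Thus $|Dg_k|\le C\Delta u_k$ as measures.

At every Lebesgue point $x\in D_{1/2}$ of $g_k$, and for every hole $H\ni x$, we have
\begin{equation}\label{eq:potential}
|g_k(x)-g_k(H)|\le C\int_H|x-z|^{1-d}\,d\nu_k(z).
\end{equation}
This follows by summing the Poincar\'e inequality over the sets $x+2^{-j}(H-x)$, $j\ge0$.

We also have $g_k\ge u_k-|x|^2/4\ge|x|^2/8$. If a hole $H$ contains a point $x\notin D_{1/2}$, then $x+\frac18(H-x)$ avoids $D_{1/4}$. So $g_k(H)\ge2t_0$, where $t_0:=8^{-d}/256$. We set $\rho_0:=\sqrt{t_0/2}$ and, for $t\in[t_0,2t_0]$,
$$w_t:=\max\big(q_k,\ \sup\{\ell\ |\ H_\ell\text{ is a hole and }g_k(H_\ell)\ge t\}\big).$$
Then $q_k\le w_t\le u_k$. Using a supporting plane at each point where $u_k>q_k$, we see that $w_t=u_k$ outside $D_{1/2}$.

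\textbf{\textit{Limits of large holes.}} The functions $g_k$ converge in $L^1(D_1)$. On a ball $A_i$ of $u$, the limit is the constant $\tau_i:=(|a_i|^2+R_i^2)/2$. Since $0\notin A_i$, we have $\tau_i\le|a_i|^2$.

Let $H_k$ be holes meeting $D_{1/2}$, with diameters at least $\eta>0$. A subsequence of their closures converges to a convex body $H$ with nonempty interior. The uniform concavity of $\ell-q_k$ gives $u_k-q_k\ge\frac14\dist(\cdot,\partial H_k)^2$ on $H_k$. So the interior of $H$ lies in a single $A_i$, and
\begin{equation}\label{eq:large}
H\subset\overline{A_i},\qquad R_i\ge\eta/2,\qquad g_k(H_k)\to\tau_i.
\end{equation}

We deduce that, for large $k$, every hole meeting $X$ has label less than $t_0$. It suffices to check this along subsequences of holes $H_k$. If their diameters stay bounded below, the ball $\overline{A_i}$ in \eqref{eq:large} meets $X$, and so $\tau_i\le\rho_0^2$. If their diameters tend to zero, we use $g_k\le|\nabla u_k|^2+u_k(0)\le\rho_0^2+o(1)$, which holds uniformly near $X$. Therefore
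\begin{equation}\label{eq:onX}
w_t=q_k\ \text{ on }X\qquad\text{for all }t\in[t_0,2t_0].
\end{equation}

\textbf{\textit{Choice of the level.}} Fix $\eta\in(0,\frac12)$. Only finitely many values $\tau_i$ can occur in \eqref{eq:large}. Hence there are $\beta>0$ and a closed set $T\subset[t_0,2t_0]$, of measure at least $t_0/2$, with the following property for large $k$. Every hole of diameter at least $\eta$ that meets $D_{1/2}$ has its label at distance at least $\beta$ from $T$. If $u=q_0$, there are no such holes for large $k$.

Set $I_k(x):=\int_{D(x,\eta)}|x-z|^{1-d}\,d\nu_k(z)$, so that $\int_{D_{1/2}}I_k\le C\eta\,\nu_k(D_1)$. Let $t\in T$, and let $x$ be a Lebesgue point of $g_k$ with $q_k(x)<w_t(x)<u_k(x)$. Then $x$ lies in a hole with label at least $t$. It also lies in a hole with label less than $t$, namely that of a supporting plane at $x$. For one of these two holes $H$, the number $t$ lies between $g_k(x)$ and $g_k(H)$. We claim that
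\begin{equation}\label{eq:level}
|t-g_k(x)|=|g_k(H)-g_k(x)|-|g_k(H)-t|\le CI_k(x).
\end{equation}
If $\diam H<\eta$, this follows directly from \eqref{eq:potential}. Otherwise \eqref{eq:potential} produces an extra term $C\eta^{1-d}\nu_k(D_1)$. For large $k$ this term is smaller than $\beta\le|g_k(H)-t|$, and the claim follows again.

By Fubini's theorem, there is $t\in T$ for which \eqref{eq:level} holds only on a subset of $D_{1/2}$ of measure at most $C\eta\,\nu_k(D_1)$. Lemma \ref{le:wall} and \eqref{eq:onX} give $\nu_k(X)\le C\eps_k+C\eta\,\nu_k(D_1)$ for large $k$. Since $\eta$ is arbitrary, the proof is complete.
\end{proof}

\subsection{Branching of good balls}
The next lemma is a variant of the classical fact that a ball packing has infinite total surface area; see \cite{MN} for its history. We need a version that avoids the vicinity of comparatively large balls.

\begin{lemma}\label{le:geom}
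Let $u$ be a packing function on $D_1$ with $u(0)=0$, and let $\rho:=\rho_0/\Lambda$. There are finitely many disjoint closed balls $\overline D(x_j,r_j)\subset D_\rho$ such that $\sum_jr_j^{d-1}\ge2$ and
$$u(x_j)=q_0(x_j),\qquad|\nabla u-x_j|\le(\Lambda-1)r_j\ \text{ a.e.\ on }D(x_j,2r_j).$$
In particular, $|\nabla u|\le\rho_0$ a.e.\ on each $D(x_j,2r_j)$.
\end{lemma}
\begin{proof}
If $u=q_0$ on $D_{\rho/2}$, we take the balls of a fine grid. Otherwise a ball $A$ of $u$ meets $D_{\rho/2}$ without containing $0$. Let $\Sigma$ be the set $\partial A\cap D_{\rho/2}$, minus the countably many points of tangency with other balls. It has positive $\H^{d-1}$ measure. Fix $y\in\Sigma$.

We claim that there are arbitrarily small $s$ such that every $A_i\ne A$ meeting $D(y,s)$ has radius less than $7s$. Suppose that a small value $s'$ fails because of a ball $A'$. Take $s:=\dist(y,A')\in(0,s')$, so that $A'$ does not meet $D(y,s)$. If a third ball of radius at least $7s$ met $D(y,s)$, we would find three disjoint balls of radius $7s$ with centers in $\overline D(y,8s)$. This is impossible, since two of the centers would be at distance at most $8\sqrt3\,s<14s$.

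For such an $s$, let $e$ be the outer normal of $A$ at $y$ and $z:=y+\frac s{200}e$. Consider a segment orthogonal to $e$, with midpoint $z$ and half-length $s/3$. If it were contained in $\{u>q_0\}$, it would lie in one ball $D(a,R)\neq A$ with $R<7s$. Then $|z-a|^2+s^2/9<R^2$, so $R-|z-a|>s/126$ and $y\in D(a,R)$, which is absurd.

The segment therefore contains a point $x$ with $u(x)=q_0(x)$. With $r:=s/400$ we have $D(x,2r)\subset D(y,s)\setminus A$. Hence $|\nabla u-x|\le2802\,r$ a.e.\ on $D(x,2r)$.

For any small $s_0$, Vitali's lemma gives finitely many disjoint balls $D(y_j,s_j)$ of this kind, with $s_j<s_0$ and $\sum s_j^{d-1}\ge\H^{d-1}(\Sigma)/C$. The corresponding balls $\overline D(x_j,r_j)$ are at positive distance from $A$. We repeat the construction with $s_0$ smaller than this distance. After finitely many rounds, $\sum r_j^{d-1}\ge2$.
\end{proof}

A ball $D(x,r)$ in the domain of a pair is called \emph{$\delta$-good} if
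$$u(x)=q(x),\qquad|\nabla u-\nabla q(x)|\le\Lambda r\ \text{ a.e.\ on }D(x,r),\qquad\nu(D(x,r))\le\delta r^d.$$

\begin{proposition}\label{pr:branch}
There are $\delta_0,\vartheta\in(0,\frac12)$, depending only on $n$, with the following property. If $\delta\le\delta_0$ and $\eps\le\delta^2$, then for every $\delta$-good ball $D(x,r)$ of an $\eps$-pair there are finitely many $\delta$-good balls $D(x_j,r_j)\subset D(x,r/2)$, with disjoint closures, such that
$$r_j\ge\vartheta r\qquad\text{and}\qquad\sum_jr_j^{d-1}\ge2r^{d-1}.$$
\end{proposition}
\begin{proof}
Suppose that the statement fails for $\delta_0=\vartheta=1/k$, with parameters $\delta_k$ and $\eps_k$. Rescale the offending ball to $D_1$. A subsequence of $u_k$ converges to a packing function $u$ with $u(0)=0$. Take the balls of Lemma \ref{le:geom}, and apply Proposition \ref{pr:decay} to $X=\bigcup_j\overline D(x_j,\frac32r_j)$. We obtain $\nu_k(X)=o(\delta_k)$.

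There are points $x_j^k\to x_j$ at which $u_k=q_k$. Otherwise, along a subsequence, $\Delta u_k=\nu_k\to0$ near $x_j$. Then $u$ would be affine near a point where it touches $q_0$ from above, which is impossible.

Finally, convergence of convex functions gives $|\nabla u_k-x_j|\le(\Lambda-1)r_j+o(1)$ on $D(x_j,\frac32r_j)$. For large $k$, the balls $D(x_j^k,r_j)$ thus have all the required properties, a contradiction.
\end{proof}

\begin{lemma}\label{le:start}
For every $\delta>0$ there is $\eps>0$ such that every $\eps$-pair on $D_2$ with $u-q\le\eps$ satisfies $\nu(D_{\rho_0/2})\le\delta$ and has a $\delta$-good ball.
\end{lemma}
\begin{proof}
Along a sequence with $\eps_k\to0$, we have $u_k\to q_0$ on $D_2$. Thus $\nu_k(D_1)$ is bounded and $|\nabla u_k|\le\Lambda$ on $D_1$ for large $k$. Proposition \ref{pr:decay} gives $\nu_k(D_{\rho_0/2})\to0$. As in the previous proof, there are contact points $x^k\to0$, and $D(x^k,\rho_0/4)$ is $\delta$-good for large $k$.
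\end{proof}

\subsection{Proof of Theorem \ref{th:dim}}
Let $\Gamma:=\om\cap\partial\Om$.

\textbf{\textit{Lower bound.}} Choose $\eps\le\delta_0^2$ as in Lemma \ref{le:start} with $\delta=\delta_0$. After rescaling at $(0,r_0)$, the pair of Corollary \ref{co:chart} has a $\delta_0$-good ball. Iterating Proposition \ref{pr:branch} produces a tree of good balls. Their centers are contact points, so the limit set of the tree lies in the closed set $\{u=q\}$.

Define $\gamma$ by $\vartheta^\gamma=\frac12$, and let $\alpha:=d-1+\gamma$. The children of a ball of radius $r$ satisfy $\sum r_j^\alpha\ge r^\alpha$. Give the root a mass equal to its radius to the power $\alpha$, and divide the mass of each ball among its children in proportion to $r_j^\alpha$. This defines a nonzero measure on the limit set, for which a ball of the tree of radius $r$ has mass at most $r^\alpha$.

For small $t$, stop each branch at its first ball of radius at most $t$. These balls are disjoint and have radii at least $\vartheta t$, so at most $C$ of them meet a given ball of radius $t$. Every ball of radius $t$ therefore has mass at most $Ct^\alpha$. The mass distribution principle gives $\dim_H\Gamma\ge\alpha=n-2+\gamma$.

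\textbf{\textit{Upper bound.}} We show that $\Gamma$ is uniformly porous in $\partial\Om$. If not, there are $y_k\in\Gamma$ and $r_k\to0$ such that every point of $\partial\Om$ within distance $r_k$ of $y_k$ is within distance $r_k/k$ of $\Gamma$. Place $y_k$ on the negative vertical axis, and rescale the pair of Corollary \ref{co:chart} at $(0,r_k)$.

A subsequence of $q_k$ converges to a quadratic form $q$. If $\Om=B$, then $q=q_0$. In general, $\sigma_m(D^2q)<1+\kappa$ once $\Om$ is close enough to $B$. The contact points become dense in $D_{1/2}$, so convexity gives $u_k\to q$ there. We pass to the limit in the strengthened form of (C), with $\ell$ a small positive constant. This gives $\sigma_m(D^2q)\ge1+\kappa$, a contradiction.

Consequently there is an integer $N$ such that, in each chart, every small cube divided into $N^d$ equal subcubes has a subcube missing $\Gamma$. Hence
$$\dim_H\Gamma\le\frac{\log(N^d-1)}{\log N}<d=n-1.$$
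This proves Theorem \ref{th:dim} and the corresponding part of Theorem \ref{th:stable}. \qed

\subsection{Proof of Theorem \ref{th:facets}}
A \emph{facet} of a convex function $u$ on $G$ is a set $\{u=\ell\}\Subset G$ with nonempty interior, where $\ell\le u$ is affine. We first show that the balls of a limit packing come from exactly flat pieces.

\begin{lemma}\label{le:flat}
Let $(u_k,q_k)$ be $\eps_k$-pairs on $G$ such that $u_k$ converges to a packing function $u$, and let $A\Subset G$ be a ball of $u$. Then there are facets of $u_k$ converging to $\overline A$ in the Hausdorff distance.
\end{lemma}
\begin{proof}
Let $a$ be the center of $A$, let $\ell_k$ support $u_k$ at $a$, and set $f_k:=u_k-\ell_k\ge0$. The limit of $f_k$ vanishes exactly on $\overline A$. So, whenever $s_k\to0$, the convex sets $\{f_k\le s_k\}$ lie in shrinking neighborhoods of $\overline A$. It is therefore enough to prove that $|\{f_k=0\}|\to|A|$.

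Suppose that $|\{f_k=0\}|<\alpha|A|$ along a subsequence, with $\frac12<\alpha<1$. Choose $s_k>0$ with $|\{f_k\le s_k\}|=\alpha|A|$. Then $s_k\to0$. A subsequence of the convex bodies
$$Z_k:=\{(x,t)\ |\ 0\le t\le1-f_k(x)/s_k\}$$
converges to a body $Z=\{(x,t)\ |\ x\in S,\ 0\le t\le z(x)\}$. Here $S\subset\overline A$ is convex, $|S|=\alpha|A|$, and $z$ is concave on $S$ with maximum $z(a)=1$. We extend $z$ by zero.

Condition (C) for $\ell_k+s_k$ reads $|Z_k|\le(\mu[u_k]\otimes dt)(Z_k)$. By weak convergence and Lemma \ref{le:packing},
$$\frac1{|A|}\int_Az\,dx\le\frac1{\H^{d-1}(\partial A)}\int_{\partial A}z\,d\H^{d-1}.$$
But $z$ is nonincreasing along each radius of $A$. It must therefore be constant on almost every open radius. Since $\alpha>\frac12$, the point $a$ is interior to $S$, so this constant is $1$. Thus $|S|=|A|$, a contradiction.
\end{proof}

\begin{lemma}\label{le:cover}
For every $\eta\in(0,1)$ there is $\delta>0$ with the following property. If $(u,q)$ is a $\delta$-pair on $D_2$ with $u-q\le\delta$, $\nu(D_2)\le\delta$ and $|\{u=q\}|=0$, then the $\eta$-round facets of $u$ cover a proportion at least $1-\eta$ of $D_1$.
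\end{lemma}
\begin{proof}
Consider a sequence of such pairs with $\delta_k\to0$. Let $Y_k$ be the set of $x\in D_1$ such that $u_k(x)>q_k(x)$ and $\nu_k(D(x,r))\le\sqrt{\delta_k}\,r^d$ for all $r\le1$. The maximal inequality gives $|D_1\setminus Y_k|\le C\sqrt{\delta_k}$.

Fix $N\ge1$ and take any $x_k\in Y_k$. Let $r_k$ be the largest $r\le1$ such that
$$\max_{\overline D(x_k,r)}(u_k-q_k)\ge N^2r^2/2.$$
Then $r_k\to0$. After rescaling at $(x_k,r_k)$, we have $u_k-q_k\le\frac{N^2}2\max(1,|x|^2)$ on $D_{1/r_k}$. A subsequence converges to a packing function $u$ on $\R^d$ with $\max_{\overline D_1}(u-q_0)=N^2/2$. One of its balls thus has radius at least $N$ and meets $\overline D_1$.

Choose a largest inscribed ball in each $\eta$-round facet of $u_k$. Since the points $x_k$ were arbitrary, Lemma \ref{le:flat} shows that for large $k$ these balls, dilated by $1+2/N$ about their centers, cover $Y_k$. The undilated balls are disjoint and lie in $D_2$. So the part of $D_1$ not covered by $\eta$-round facets has measure at most $C\sqrt{\delta_k}+C/N$. We conclude by taking $N$ large.
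\end{proof}

We can now finish the proof. By Theorem \ref{th:dim}, the contact set is negligible. In the charts of Corollary \ref{co:chart}, a facet of $u$ is the projection of a facet of $\om$, and the projection distorts lengths by a factor $1+O(r_0^2)$. It is thus enough to work with the facets of $u$, for an arbitrary $\eta$.

\textbf{\textit{Area of the facets.}} If $\eps$ is small enough, Lemmas \ref{le:start} and \ref{le:cover} show that in every chart the $\eta$-round facets cover a proportion at least $1-\eta$ of $D_{\rho_0r_0/4}$. We cover $\partial\om$ by such pieces with overlap at most $C$. The uncovered area is then at most $C\eta$, as required.

\textbf{\textit{Number of facets.}} We claim that, for $\delta$ small and $\eps\le\delta^2$, every $\delta$-good ball of an $\eps$-pair with negligible contact set contains an $\eta$-round facet. Otherwise, a sequence of rescaled counterexamples converges to a packing function $u$ on $D_1$ with $u(0)=0$. Let $D(x_1,r_1)$ be one of the balls of Lemma \ref{le:geom}.

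If a ball $A_i$ of $u$ meets $D(x_1,2r_1)$, then $R_i\le|a_i|\le\rho_0$. So $A_i\Subset D_1$, and Lemma \ref{le:flat} gives a contradiction. If none does, then $u=q_0$ on $D(x_1,2r_1)$. Lemma \ref{le:cover}, applied after rescaling at $(x_1,r_1/2)$, gives a contradiction again.

By Lemma \ref{le:start} and Proposition \ref{pr:branch}, a solution has $\delta$-good balls of arbitrarily small radius when $c$ is close enough to $|B|$. It therefore has infinitely many $\eta$-round facets. This completes the proofs of Theorems \ref{th:facets} and \ref{th:stable}. \qed

\section{Some remarks on the cases $n=2$ and $p>1$}\label{s:rem}

\subsection{The case $n=2$}
The assumption $d\ge2$ enters in Lemma \ref{le:packing}, in estimate \eqref{eq:potential} and, decisively, in Lemma \ref{le:geom}. For $d=1$, every boundary point of a ball of the packing can be a point of tangency. No gap is then left to fill, in agreement with the inscribed polygons of \cite{Bo}.

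\subsection{The case $p>1$}
Our theorems do not cover $(\mathcal P_p)$ for $p>1$. They do exclude any bound on the complexity of its solutions that is uniform in $p$.

\begin{corollary}
Let $n\ge3$, $\Om=B$ and $c\in(c_0,|B|)$. For every $N$ there is $p_N>1$ such that, for $1\le p<p_N$, no solution of $(\mathcal P_p)$ is a polytope with at most $N$ vertices or at most $N$ facets.
\end{corollary}
\begin{proof}
As $p\to1$, the cost of $(\mathcal P_p)$ converges uniformly to that of $(\mathcal P_1)$. Limits of solutions therefore solve $(\mathcal P_1)$. The polytopes in question, of volume $c$, form a compact class, which contains no solution of $(\mathcal P_1)$ by Theorem \ref{th:dim}.
\end{proof}

\section{Conclusions and perspectives}\label{s:concl}
For nearly full volumes, the polygons of the planar theory are replaced in every higher dimension by bodies with infinitely many facets and a fractal contact set. Several questions remain open.

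\begin{itemize}
\item \textbf{Other volumes.} The constant $c_0$ comes from compactness and is not explicit. We do not know whether a polytope is optimal in the ball for some smaller volume.
\item \textbf{The limiting dimension.} For $n=3$, it is natural to ask whether $\dim_H(\om\cap\S^2)$ tends to the dimension $1.3056\ldots$ of the Apollonian gasket as $c\to|B|$.
\item \textbf{The free boundary.} We have not excluded extreme points inside the ball, or curved ruled pieces of small total area.
\item \textbf{Other exponents and containers.} For $p>1$, shallow caps are much cheaper than deep ones, and the scale invariance used here is lost. Whether the solutions are then polytopes is open, as is the case of polyhedral containers.
\end{itemize}

\end{document}
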